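# Good–Turing with a Fallible Judge: The Exact Price of Noisy Equivalence Checks in Missing Mass Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Prediction with Query Oracle (CPQ) estimates the missing mass of a generative model from singleton counts, and its derivative from doubleton counts. For open-ended text, these counts come from a judge that decides which pairs of responses mean the same thing. We ask how accurate that judge must be. Suppose each verdict among $n$ responses is wrong independently with probability $\eta$. We prove that the missing mass of the $n$ responses can be estimated consistently if and only if $\log(1/\eta)/\sqrt{\log n}\to\infty$, and we determine the transition exactly. At $\eta=e^{-c\sqrt{\log n}}$, the minimax absolute error converges to the error of the best affine approximation to $e^{-x}$ on $[0,4/c^2]$. More generally, the missing mass after $t$ queries is estimable precisely when $t=o(n\ell^2/\log n)$, where $\ell=\log\min\{1/\eta,n\}$. The same results hold for the derivative, with $xe^{-x}$ in place of $e^{-x}$. A judge on the wrong side of the threshold can raise the fraction of uninformative prediction sets from $\sqrt\alpha$ to $1-\sqrt\alpha$ at coverage $1-\alpha$.

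## 1 Introduction

A prediction set built from samples of a generative model must allow for the possibility that the correct answer was never sampled. The CPQ framework of Noorani, Kiyani, Pappas and Hassani [1] does so with a fallback label, EE ("everything else"). The missing mass determines when EE is included, and its derivative determines when querying stops. Both are estimated from the numbers $N_1$ and $N_2$ of labels seen once and twice.

The theory in [1] treats labels as observed. In its implementation, a label is a cluster of responses, assembled from pairwise entailment checks by a language model. Singletons and doubletons are the clusters most exposed to mistakes in these checks. A single false match among $n-1$ comparisons destroys a singleton, and a doubleton rests on one verdict. This raises the question: *How accurate must the judge be for the missing mass to be estimable at all?*

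One might expect that the error rate must be below $1/n$, so that singletons survive. One might instead hope that any fixed error rate can be averaged away, since there are $\binom n2$ verdicts. The threshold lies between these guesses, at $\exp(-\Theta(\sqrt{\log n}))$. Noise hides small clusters, but rare labels occasionally produce large ones, and the counts of large clusters can be extrapolated downward for a limited distance. Our contributions are as follows.

1. We find the exact limiting minimax error, for the missing mass and its derivative, whenever $\eta\to0$ more slowly than every power of $n$ (Theorem 3.2). This range contains the whole transition.
2. For every sequence $\eta\in[0,1/4]$, we characterize the query horizons at which consistent estimation is possible (Theorem 3.1).
3. We construct explicit estimators that approach these limits without identifying any singleton or doubleton (Section 4).
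4. We show that the obstruction carries over to prediction sets, under every adaptive query policy based on the verdicts (Section 5).

### 1.1 Related works

We cover the closest results here and credit the sources of our techniques in Section 6.

**Extrapolation with exact labels.** Following Good and Toulmin [2], Orlitsky, Suresh and Wu [3] showed that $n$ samples predict species discovery up to a horizon of order $n\log n$ and no further; see also [4]. Polyanskiy and Wu [5] found the minimax rate up to logarithmic factors. The endpoint $\eta=0$ of Theorem 3.1 is the missing mass form of this known horizon.

**Noisy judges.** Yu and Liu [6] and Liu, Qiao, Zhang and Chen [7] derive minimax rates for semantic entropy from noisy pairwise verdicts, with a fixed number of meanings. The missing mass is governed by labels of probability about $1/n$, so our alphabets are unrestricted. Mazumdar and Saha [8] recover clusters of logarithmic size under the noise model we use. Our target concerns labels whose clusters are typically too small to recover. To our knowledge, neither the threshold nor the limiting risk was known.

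## 2 Problem formulation

Fix a prompt, and let $p$ be the distribution of the label of a response, on a countable alphabet. As in [1], the missing mass after $t$ queries and its derivative are
$$\theta_p(t)=\sum_y p_y(1-p_y)^t,\qquad \Delta_p(t)=\theta_p(t+1)-\theta_p(t).$$
We draw $Y_1,\dots,Y_n$ independently from $p$ but do not see them. For each pair $i<j$ we see one verdict $A_{ij}$, which is $\mathbf 1\{Y_i=Y_j\}$ flipped independently with a known probability $\eta\in[0,1/4]$. A verdict of $1$ is a *match*. A *cluster* is the set of all responses with a given label.

> **Missing mass estimation with a noisy judge**
> $$R_n(t,\eta)=\inf_{\hat\theta}\ \sup_p\ \mathbb E\,\big|\hat\theta(A)-\theta_p(t)\big|.$$
> The risk $R_n'(t,\eta)$ is defined in the same way, with target $t\Delta_p(t)$.

CPQ uses the case $t=n$. The realized unseen mass after $t$ draws has mean $\theta_p(t)$ and variance at most $1/t$, so our limits apply to it too.

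Throughout, $\eta$ and $t$ may depend on $n$, and $n,t\to\infty$. We write
$$L=\log n,\qquad \ell=\min\{\log(1/\eta),L\},\qquad \tau_n=\frac{4tL}{n\ell^2}.$$
Up to $o(1)$ uniformly in $p$, both $\theta_p(t)$ and $-t\Delta_p(t)$ have the form
$$\Theta_p=\sum_y p_y\,\phi(tp_y),$$
with $\phi(x)=e^{-x}$ and $\phi(x)=xe^{-x}$ respectively. We treat the two cases together.

We also allow part of $p$ to be *dust*, meaning labels that never repeat. Dust contributes its mass times $\phi(0)$ to $\Theta_p$. It changes no worst-case risk, because for fixed $n,t$ it is a limit of uniform distributions on many labels. Finally, $(j)_i=j(j-1)\cdots(j-i+1)$.

## 3 Algorithmic Principles

Two principles explain the answer. The discussion around the theorems is informal, and all proofs are in Appendix A.

### 3.1 Principle 1: A Noisy Judge Erases a Band of Moments

The number of $v$-sets of responses with a common label estimates the moment $\sum_y p_y^v$. For labels of probability about $1/n$, this count is roughly $n$. The number of false $v$-cliques of matches fluctuates by roughly $(n^v\eta^{\binom v2})^{1/2}$.

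For $v=2$ this noise is $n\sqrt\eta$, which is harmless. When $\ell=o(L)$, it overwhelms the signal from $v=3$ until false cliques disappear at $v\approx 2L/\ell$. An estimator must therefore do without that band of moments, and this shortens its horizon.

**Theorem 3.1 (Estimation Horizon).** *For every sequence $\eta\in[0,1/4]$,*
$$R_n(t,\eta)\to0\iff R'_n(t,\eta)\to0\iff t=o\!\left(\frac{n\ell^2}{\log n}\right).$$
*If $\tau_n\to\infty$, then $R_n\to1/2$ and $R_n'\to1/(2e)$, the errors of the best constant guesses.*

The horizon interpolates between $n/\log n$ for a fixed error rate and $n\log n$ for any polynomially small one. It passes $n$ when $\ell\asymp\sqrt{\log n}$.

### 3.2 Principle 2: Missing Moments Create a Blind Zone

Consider a statistic with mean $\sum_y p_yh(np_y)$. Avoiding the moments of orders $3,\dots,k$ forces $h(x)=c_0+c_1x+O(x^k)$ at the origin. Keeping the variance small restricts $w\mapsto h(w^2)$ to frequencies below about $2\sqrt L$.

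For $1\ll k\ll L$, a bounded function with both properties is nearly affine on $[0,k^2/L]$, and it can be chosen freely beyond that interval. With $k=2L/\ell$, this *blind zone* consists of the labels with $tp_y\le\tau_n$. The price of noise is thus an affine approximation error,
$$\mathcal E_\phi(\tau)=\min_{c_0,c_1}\ \max_{0\le x\le\tau}|\phi(x)-c_0-c_1x|.$$

**Theorem 3.2 (Exact Minimax Risk).** *Suppose $\eta\to0$, $\log(1/\eta)=o(\log n)$, and $\tau_n\to\tau\in(0,\infty)$. Then*
$$R_n(t,\eta)\to\mathcal E_{e^{-x}}(\tau)=\frac{1-q+q\log q}{2},\qquad q=\frac{1-e^{-\tau}}{\tau},$$
*and $R_n'(t,\eta)\to\mathcal E_{xe^{-x}}(\tau)$.*

For $t=n$ and $\eta=e^{-c\sqrt{\log n}}$ we have $\tau=4/c^2$, which gives the following values.

| $c$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $\lim R_n(n,\eta)$ | 0.460 | 0.382 | 0.205 | 0.039 | 0.003 |

## 4 Finite Sample Algorithm

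The estimator has two modules. The first extracts the counts that survive the noise. The second combines them with weights that vanish on the erased band.

**Constructing the weights.** Fix $\varepsilon\in(0,1/8]$ and an even, smooth, compactly supported function $F$, intended to approximate $\phi(u^2)$. We require $F(u)=c_0+c_1u^2$ for $|u|\le u_0$, where $u_0>0$. Write $F(u)=\int\hat F(\xi)e^{\mathrm i\xi u}d\xi$, and set
$$n'=n-n^{2/3},\qquad \sigma=2\sqrt{(1-\varepsilon)L},\qquad \omega=\sigma\sqrt{n'/t},\qquad \delta=n^{-\varepsilon/4}.$$
Define $g_i$ and $a_j$ by
$$h(x)=\int\hat F(\xi)\cos\!\big(\sigma\sin(\xi/\omega)\sqrt x\big)\,d\xi=\sum_{i\ge0}g_ix^i,\qquad a_j=\sum_{i\le j}g_i\,(j)_i. \tag{1}$$
The sine caps the frequency at $\sigma$. It also turns the Taylor coefficients of $h$ into finite differences of $F$, which vanish on the required band.

**Algorithm.** Let $r=\lceil400L/\ell\rceil$ and $K=20r$. For a set $T$ of responses, let $\mathrm{Maj}(T)$ be the set of responses $i$ that match more than half of $T\setminus\{i\}$.

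> **Algorithm 1.** *Input:* verdicts $A$, error rate $\eta$, weights (1), and an integer $k\le K$.
>
> Draw $N\sim\mathrm{Poi}(n')$. Output $0$ if $N>n$. Otherwise use only the first $N$ responses.
>
> **Counting Module → Principle 1**
> - For each $r$-set $S$, form $U=\mathrm{Maj}(\mathrm{Maj}(S))$. Accept $U$ if $|U|\ge K$, $\mathrm{Maj}(U)=U$, and most verdicts between any two disjoint $r$-subsets of $U$ are matches.
> - Let $V$ be the set of responses in no accepted set. Put $\hat M_1=|V|$ and $\hat M_2=\sum_{\{i,j\}\subset V}(A_{ij}-\eta)/(1-2\eta)$.
> - For $k<v<K$, let $\hat M_v$ count the $v$-subsets of $V$ in which each member fails to match at most $\varepsilon v$ of the others.
>
> **Extrapolation Module → Principle 2**
> - Summing over distinct accepted sets $U$, compute
> $$\hat\Theta=\frac1{n'}\Big[\sum_U|U|\,a_{|U|-1}(1-\delta)^{|U|-1}+\sum_{v\le2\text{ or }k<v<K}v!\,g_{v-1}\hat M_v\Big].$$
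>
> *Output:* $\hat\Theta$, clipped to $[0,1]$.

**Theorem 4.1 (Estimator Guarantee).** *Let $t\ge n/L^2$, and assume one of the following:*

*(a) $\ell\to\infty$, $\ell=o(L)$, $k=\lceil 2L/((1-4\varepsilon)\ell)\rceil$, and $\limsup\tau_n<(1-\varepsilon)(1-4\varepsilon)^2u_0^2$;*

*(b) $\tau_n\to0$, $k=K$, and $c_1=0$.*

*Then $\limsup_n\sup_p\mathbb E|\hat\Theta-\Theta_p|\le\sup_u|F(u)-\phi(u^2)|$.*

## 5 Consequences for Prediction Sets

### 5.1 Comparison with Greedy Clustering

The clustering routine of [1] opens a new cluster only when a response matches no earlier one. In our model, response $i$ does so with probability at most $(1-\eta)^{i-1}$. The expected number of clusters it forms is therefore at most $1/\eta$, and its Good–Turing estimate has mean at most $1/(n\eta)$ for every $p$.

Once $n\eta\to\infty$, that estimate reports no missing mass even if all the responses differ. By Theorem 3.1, consistent estimation remains possible at much larger error rates, such as $\eta=n^{-0.01}$.

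### 5.2 The Cost in Informativeness

Call a procedure *verdict-based* if it decides when to stop querying, and whether to include EE, from the verdicts and independent randomness alone. Its set may also contain any of the sampled labels. It may know the population of prompts, so unlimited calibration data are allowed. As in [1], EE covers the true label whenever that label was not sampled.

**Theorem 5.1 (Cost in EE Fraction).** *Fix $\alpha\in(0,1/4)$. Let $B\to\infty$ with $\log(1/\eta)=o(\sqrt{\log B})$. There are populations of prompts, with a perfect query oracle, such that:*

*(i) every verdict-based procedure with at most $B$ expected queries and coverage at least $1-\alpha$ includes EE with probability at least $1-\sqrt\alpha-o(1)$;*

*(ii) with a judge of error rate $\eta'$ satisfying $\log(1/\eta')/\sqrt{\log B}\to\infty$, some verdict-based procedure with $B$ queries has coverage $1-o(1)$ and includes EE with probability $\sqrt\alpha+o(1)$.*

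At 99% coverage, the two limiting EE fractions are at least 90% and 10%.

## 6 Extended Related Works

**Functional estimation.** The singleton estimator is due to Good [9]. Moment-matched priors obtained from approximation theory are standard; see Wu and Yang [10]. Our combination of convex duality with complex-analytic bounds on Poisson transforms follows [5].

**Planted graphs.** The scale $2\log n/\log(1/\eta)$ is the classical clique number of a random graph [11]. Our second moment computation adapts the one for a planted dense subgraph [12]. Rush, Skerman, Wein and Yang [13] study tests between two planted models and prove lower bounds for low-degree polynomials. Our bounds apply to all tests.

**Incomplete polynomials.** Lorentz [14] showed that a bounded polynomial with a high-order zero is small on an explicit interval. Saff and Varga [15] showed that approximation is possible outside it. Principle 2 is an analogue for Poisson transforms, and we prove both halves directly. The transform in (1) is a form of the Jacobi–Anger expansion, and the function $\psi$ in Appendix A.3 is the one in Kapteyn's inequality for Bessel functions.

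## 7 Conclusion and Limitations

A judge with independent errors supports missing mass estimation exactly when its error rate is $\exp(-\omega(\sqrt{\log n}))$, and the minimax error has a closed form throughout the transition.

The results are asymptotic on a logarithmic scale, and we report no experiments. Algorithm 1 examines $n^{O(L/\ell)}$ subsets, which is polynomial only for polynomially small $\eta$. Real judges make correlated errors, and the text of prompts and responses may carry information that the verdicts do not. For fixed or polynomially small $\eta$, we determine the horizon but not the exact risk curve.

## Appendix A: Proofs

Throughout, $n$ is sufficiently large and $C$ denotes a constant independent of $n$ and $p$.

### A.1 Proof of Theorem 4.1

We first show that large clusters are recovered exactly. We then bound the weights and compare $\hat\Theta$ with a statistic that sees the labels.

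**Lemma A.1 (Large Clusters).** *Fix the labels of at most $n$ responses. With probability at least $1-2n^{-2}$, the accepted sets are exactly the clusters of size at least $K$.*

*Proof.* The function $\mathrm{KL}(\frac13\|\eta)-\frac1{100}\log(1/\eta)$ decreases on $(0,1/4]$ and is positive at $1/4$. By Chernoff's bound, at least a third of $m$ given verdicts are wrong with probability at most $e^{-\ell m/100}$. So, outside an event of probability $n^{2r}n^{-4r}+n^2n^{-4}$, fewer than a third of the verdicts are wrong

- (E1) between any two disjoint $r$-sets, and hence, by averaging, between any larger disjoint sets;
- (E2) between $i$ and $\Gamma\setminus\{i\}$, for every response $i$ and every cluster $\Gamma$ of size above $r$.

Assume both. Then, for every cluster $\Gamma$,
$$|\Gamma|\ge19r,\quad|T\setminus\Gamma|\le2r,\quad|\Gamma\setminus T|\le2r\quad\Longrightarrow\quad\mathrm{Maj}(T)=\Gamma. \tag{2}$$
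Indeed, the uniform laws on $T\setminus\{i\}$ and $\Gamma\setminus\{i\}$ are within total variation $2r/(19r-1)<1/6$, and (E2) leaves a margin of $1/6$.

Let $|\Gamma|\ge K$ and let $S\subset\Gamma$ be an $r$-set. By (E1), $\mathrm{Maj}(S)$ contains fewer than $r$ outsiders and misses fewer than $r$ members of $\Gamma\setminus S$. By (2), $\mathrm{Maj}(\mathrm{Maj}(S))=\Gamma$. This set is accepted, by (2) and (E1).

Conversely, let $U$ be accepted. By (E1), it cannot be split along cluster boundaries into two parts of size at least $r$. Since $|U|\ge20r$, some cluster $\Gamma$ must have $|U\setminus\Gamma|<r$. If $\Gamma\setminus U$ contained $r$ responses, their match rate with $U$ would exceed $\frac23\cdot\frac{19}{20}>\frac12$. One of them would then lie in $\mathrm{Maj}(U)=U$, which is impossible. Now (2) gives $U=\Gamma$. ∎

**Lemma A.2 (Weights).** *Under (a) or (b):*

*(i) $g_0=c_0$, $g_1=c_1t/n'$, and $g_i=0$ for $2\le i\le k$;*

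*(ii) $\sup_{x\ge0}|h(x)-F(\sqrt{tx/n'})|\to0$;*

*(iii) $a_j^2\le C(j+1)n^{1-\varepsilon}$ and $|a_j|+(j+1)!\,|g_j|\le Ce^{\sigma\sqrt{j+1}}$.*

*Proof.* We have $h(x)=G(\sqrt{tx/n'})$, where $G(u)=\int\hat F(\xi)e^{\mathrm iu\omega\sin(\xi/\omega)}d\xi$. Moreover
$$\omega^2\sim\frac{16(1-\varepsilon)L^2}{\ell^2\tau_n},\qquad\Big(\frac{2k}\omega\Big)^2\sim\frac{\tau_n}{1-\varepsilon}\Big(\frac{k\ell}{2L}\Big)^2.$$
In both cases, therefore, $\omega\to\infty$ and $2k/\omega\le u_0$.

(i) Let $\partial F(u)=\frac\omega2[F(u+1/\omega)-F(u-1/\omega)]$. This operator has Fourier multiplier $\mathrm i\omega\sin(\xi/\omega)$, so $G^{(j)}(0)=\partial^jF(0)$. For $j\le2k$ this involves $F$ only on $[-u_0,u_0]$. Its successive values are thus $c_0,0,2c_1,0,0,\dots$.

(ii) Fix $M$ and substitute $\zeta=\omega\sin(\xi/\omega)$ on $|\xi|\le M$. The resulting density in $\zeta$ converges in $L^1$ to $\hat F\mathbf 1_{[-M,M]}$. Hence $\limsup\|G-F\|_\infty\le2\int_{|\xi|>M}|\hat F|$. Let $M\to\infty$.

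(iii) We have $|g_i|\le\|\hat F\|_1\sigma^{2i}/(2i)!$. Together with $(j)_i\le j^i$ and $(j+1)!\le(j+1)^j$, this gives the second bound.

For the first, $a_j=\int\hat F(\xi)Q_j(\sigma\sin(\xi/\omega))d\xi$, where
$$Q_j(\zeta)=\sum_i\frac{(-\zeta^2)^i(j)_i}{(2i)!}=\frac{H_{2j}(\zeta/2)}{H_{2j}(0)}$$
and $H_m$ is the Hermite polynomial. Cramér's inequality [16, 22.14.17] states that $|H_m(x)|\le1.09\cdot2^{m/2}\sqrt{m!}\,e^{x^2/2}$ for real $x$. Since $|H_{2j}(0)|=(2j)!/j!$ and $\binom{2j}j\ge4^j/(2j+1)$, we obtain $|Q_j(\zeta)|\le1.09\sqrt{2j+1}\,e^{\zeta^2/8}$. Finally, $e^{\sigma^2/4}=n^{1-\varepsilon}$. ∎

**The ideal statistic.** Summing over all clusters $\Gamma$ of a $\mathrm{Poi}(n')$ sample, put
$$\tilde\Theta=\frac1{n'}\sum_\Gamma|\Gamma|\,a_{|\Gamma|-1}(1-\delta)^{|\Gamma|-1}.$$
The label counts are independent Poisson variables with means $x_y=n'p_y$, and (1) gives $e^{-x}\sum_ja_jx^j/j!=h(x)$. Hence
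$$\mathbb E\tilde\Theta=\sum_yp_ye^{-\delta x_y}h((1-\delta)x_y)=\sum_yp_yF(\sqrt{tp_y})+o(1).$$
The last step uses Lemma A.2(ii), the compact support of $F$, and $\delta n/t\to0$. By independence and Lemma A.2(iii),
$$\operatorname{Var}\tilde\Theta\le\frac1{n'}\sup_j(j+1)a_j^2(1-\delta)^{2j}\le Cn^{-\varepsilon}\delta^{-2}\to0.$$
Since the output is clipped, it suffices to show that $\hat\Theta-\tilde\Theta\to0$ in probability, uniformly in $p$.

**Small clusters.** We have $N\le n$ with high probability. Condition on the labels. By Lemma A.1, we may replace the accepted sets by the true large clusters, and $V$ by the union of the clusters of size below $K$.

We drop the factor $(1-\delta)^{|\Gamma|-1}$ for these small clusters. This changes $\tilde\Theta$ by at most $CK\delta\max_{j<K}|a_j|$. The maximum is $|c_0|$ in case (b). In case (a) it is $n^{o(1)}$, because $K=o(L)$. So the change is $o(1)$.

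Let $M_v$ count the $v$-subsets of $V$ with a common label. Then
$$\sum_{\Gamma\subset V}|\Gamma|\,a_{|\Gamma|-1}=\sum_{v<K}v!\,g_{v-1}M_v.$$
The terms $3\le v\le k$ vanish, and $\hat M_1=M_1$. In case (b) we also have $g_1=0$, and the proof is complete.

In case (a), $\hat M_2$ is unbiased with variance at most $Cn^2\eta$. Its error contributes $O_P(\sqrt\eta\,t/n)=O_P(\sqrt\eta\,\ell^2/L)=o_P(1)$. For $k<v<K$, the weights $v!\,|g_{v-1}|$ are at most $n^{o(1)}$, and there are two kinds of counting error.

*Missed sets.* At most $n2^K=n^{1+o(1)}$ subsets of $V$ have a common label. One of size $v>k$ is missed with probability at most $v2^v\eta^{\varepsilon v}\le n^{-2\varepsilon+o(1)}$. The expected contribution to the error is at most $n^{-2\varepsilon+o(1)}$.

*False sets.* Suppose a counted $v$-set meets $j\ge2$ clusters. A piece of size $s$ forms $s(v-s)\ge k$ pairs with the rest of the set. At most $\varepsilon v\min(s,v-s)\le2\varepsilon s(v-s)$ of these are non-matches. Summing over pieces, the set has $X\ge jk/2$ pairs with different labels, and at least $(1-2\varepsilon)X$ of them are matches. This has probability at most
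$$2^X\eta^{(1-2\varepsilon)X}\le\eta^{(1-3\varepsilon)X}\le n^{-(1+\varepsilon)j}.$$
At most $(n2^K)^j$ subsets of $V$ meet exactly $j$ clusters. Summing over $j\ge2$ shows that, with high probability, no false set is counted. ∎

### A.2 Two Indistinguishable Priors

We use two choices of $k$, both satisfying $2\le k\le L/2$:

- **(I)** $k=\lfloor(1-\varepsilon)2L/\ell\rfloor$ for a fixed $\varepsilon\in(0,1)$, when $\ell\to\infty$ and $\ell=o(L)$;
- **(II)** $k=\max\{2,\lfloor L/(2\ell)\rfloor\}$, for arbitrary $\eta$.

Put $D=\sqrt n\,L^3$. Let $\mathcal A$ be the set of real sequences $(a_i)_{i\ge0}$ that are bounded by $D$ in absolute value and affine in $i$ for $i<k$. Define
$$h_a(x)=e^{-x}\sum_ia_i\frac{x^i}{i!},\qquad E_n=\inf_{a\in\mathcal A}\ \max_{0\le x\le L^2}|h_a(x)-\phi(tx/n)|.$$

**Proposition A.3.** *Under (I) or (II), there are priors $\Pi_\pm$ on $p$ and numbers $\vartheta_\pm$ with $\vartheta_+-\vartheta_-\ge2E_n$ such that $\Theta_p-\vartheta_\pm\to0$ in probability under $\Pi_\pm$, and the two laws of $A$ are at total variation distance $o(1)$. Consequently, the minimax risk for $\Theta_p$ is at least $E_n-o(1)$.*

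*Proof.* The last claim follows from the others by the triangle inequality, applied to an estimator clipped to $[0,1]$.

**Step 1: duality.** For a measure $\mu$, write $m_\mu(i)=\int e^{-x}\frac{x^i}{i!}\,d\mu$. The set $\{h_a:a\in\mathcal A\}$ is convex and symmetric. By Hahn–Banach, some signed measure $\rho$ on $[0,L^2]$ with $\|\rho\|\le1$ satisfies
$$\int\phi(tx/n)\,d\rho-\sup_{a\in\mathcal A}\sum_ia_im_\rho(i)=E_n.$$
Thus the integral is at least $E_n$, and the supremum is at most $1$. Testing with suitable $a$ gives
$$\sum_{i\ge k}|m_\rho(i)|\le\frac1D,\qquad\Big|\sum_{i<k}m_\rho(i)\Big|\le\frac1D,\qquad\Big|\sum_{i<k}i\,m_\rho(i)\Big|\le\frac kD.$$
By correcting coordinates $0$ and $1$, we can write $m_\rho=b+e$, where $b$ is supported on $i<k$ and
$$\sum_ib_i=\sum_iib_i=0,\qquad\|e\|_1\le3k/D,\qquad\|b\|_1\le2. \tag{3}$$

**Step 2: the priors.** Let $\rho_\pm$ be the positive and negative parts of $\rho$, and let $\nu$ be the exponential law with mean $L^2$. Set
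$$\mu_\pm=2\rho_\pm+(1-\|\rho\|)\delta_0+\nu/L,\qquad\vartheta_\pm=\int\phi(tx/n)\,d\mu_\pm.$$
Then $\vartheta_+-\vartheta_-\ge2E_n$. Both measures have mass $1+1/L+O(1/D)$, and the component $\nu/L$ ensures
$$m_{\mu_\pm}(i)\ge e^{-i/L^2}/(2L^3). \tag{4}$$

For $\mu=\mu_\pm$, draw label weights $x_y$ from a Poisson process on $(0,\infty)$ with intensity $n\mu(dx)/x$. Add dust of weight $n\mu(\{0\})$, and divide by the total weight $W$ to obtain $p$.

Any sum $\sum_yx_yf(x_y)$ with $|f|\le1$ has variance $O(nL^2)$. Also, $\sup_x|\phi(cx)-\phi(x)|\to0$ as $c\to1$. Hence $W/n\to1$ and $\Theta_p-\vartheta_\pm\to0$ in probability.

Now reveal the verdict graph on $N\sim\mathrm{Poi}(W)$ responses. Since $\mathbb EN\ge n+n/(2L)$ and $\operatorname{Var}N=O(nL^2)$, we have $N\ge n$ with high probability. It suffices to compare these larger graphs.

By the marking theorem, the numbers $N_j$ of clusters of size $j$ are independent Poisson variables with means $n\,m_\mu(j-1)/j$. Given the profile $\mathbf N=(N_j)$, the partition of the responses is uniform, by exchangeability. For a nonnegative summable sequence $m$, let $\mathbb P_m$ denote the graph law obtained in this way.

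We pass from $m_{\mu_+}$ to $m_{\mu_-}$ through
$$m'=m_{\mu_+}-2e=m_{\mu_-}+2b.$$
This sequence is nonnegative. For $i<k$ this follows from (3) and (4), and for $i\ge k$ from $b_i=0$.

**Step 3: sampling noise hides $e$.** For products of Poisson laws with means $\lambda_j$ and $\lambda_j'$, the Hellinger bound gives $\mathrm{TV}^2\le\sum_j(\lambda_j-\lambda'_j)^2/\lambda_j$. For $i>8L^2$ we have $|e_i|\le L^{2i}/i!\le\exp(-i)$. By (3) and (4),
$$\mathrm{TV}(\mathbb P_{m_{\mu_+}},\mathbb P_{m'})^2\le8nL^3\sum_ie_i^2\exp(i/L^2)\le\frac{CnL^3k^2}{D^2}+o(1)\to0.$$

**Step 4: judge noise hides $b$.** If $k=2$, then $b=0$ and there is nothing to prove. Otherwise $\eta=e^{-\ell}$. Interpolate along $m_s=m_{\mu_-}+2sb$ for $0\le s\le1$.

The mean of $N_j$ moves at speed $d_j=2nb_{j-1}/j$, and the mean $\lambda$ of $N_1$ stays above $n/(4L^3)$. Let $f$ be a $[0,1]$-valued function of the graph, and let $\bar f(\mathbf N)$ be its mean given the profile. With $\mathbf 1_j$ the $j$th unit vector, differentiating the Poisson probabilities gives
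$$\frac d{ds}\mathbb E_sf=\sum_{j\le k}d_j\,\mathbb E_s\big[\bar f(\mathbf N+\mathbf 1_j)-\bar f(\mathbf N)\big].$$

For a tuple $S$ of distinct true singletons, let $\mathcal L_S$ be the likelihood ratio for giving them a common label. It is the product, over pairs in $S$, of the density of $\mathrm{Ber}(1-\eta)$ with respect to $\mathrm{Ber}(\eta)$. Put $Z_j=\lambda^{-j}\sum_S\mathcal L_S$, summed over ordered $j$-tuples. Then
$$\mathbb E_s[fZ_j]=\mathbb E_s\big[\lambda^{-j}(N_1)_j\,\bar f(\mathbf N-j\mathbf 1_1+\mathbf 1_j)\big]=\mathbb E_s\bar f(\mathbf N+\mathbf 1_j).$$
In particular $\mathbb E_sZ_j=1$, and Cauchy–Schwarz gives $|\frac d{ds}\mathbb E_sf|^2\le\operatorname{Var}(\sum_jd_jZ_j)$.

If $S$ and $S'$ share $v$ responses, then $\mathcal L_S\mathcal L_{S'}$ has conditional mean $\kappa^{\binom v2}$, where
$$\kappa=\frac{(1-\eta)^2}\eta+\frac{\eta^2}{1-\eta}\le\frac1\eta.$$
For lengths $j$ and $j'$, there are $\binom jv\binom{j'}vv!\,(N_1)_{j+j'-v}$ such pairs of tuples. Since $\mathbb E(N_1)_i=\lambda^i$, we get the identity
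$$\operatorname{Var}\Big(\sum_jd_jZ_j\Big)=\sum_{v=1}^k\frac{\kappa^{\binom v2}}{v!\,\lambda^v}\Big(\sum_jd_j(j)_v\Big)^2.$$
By (3), the terms $v=1,2$ vanish, and $|\sum_jd_j(j)_v|\le4nk^v$. The variance is therefore at most
$$16n^2\sum_{v=3}^k\Big(\frac{4L^5e^{\ell(v-1)/2}}n\Big)^v.$$
Under (II), each base is at most $n^{-3/4+o(1)}$, so the total is at most $n^{-1/4+o(1)}$. Under (I), each base is at most $n^{-\varepsilon/2}$, which handles $v\ge6/\varepsilon$. For the boundedly many remaining $v\ge3$, the base is $n^{-1+o(1)}$.

In both cases the bound tends to zero uniformly in $s$ and $f$. Hence $\mathrm{TV}(\mathbb P_{m'},\mathbb P_{m_{\mu_-}})\to0$. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

**A growth bound.** Since $E_n\le1$, we need only consider $a\in\mathcal A$ with $|h_a|\le2$ on $[0,L^2]$. Write $y=\operatorname{Im}w$, and set
$$y_0=\sqrt L/2,\qquad\sigma_*=\log(nL^3)/y_0.$$
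Then $\sigma_*\ge2\sqrt L$ and $\sigma_*\sim2\sqrt L$.

The series for $h_a$ gives $|h_a(w^2)|\le De^{2y^2}$. So $h_a(w^2)e^{-w^2/L}$ is bounded on the strip $|y|\le y_0$. Its modulus is at most $2$ on the real axis, using $D/n\le1$ for $|w|\ge L$. It is at most $2e^{\sigma_*y_0}$ on $|y|=y_0$. The three-lines theorem yields
$$|h_a(w^2)e^{-w^2/L}|\le2e^{\sigma_*|y|}\quad(|y|\le y_0),\qquad|h_a(w^2)|\le3e^{\sigma_*|w|}\quad(|w|\le y_0). \tag{5}$$
Also, if $a_i=c_0+c_1i$ for $i<k$, then $h_a(x)=c_0+c_1x+O(x^k)$ at the origin.

**Lower bound in Theorem 3.2.** Use (I), so that $k\to\infty$ and $k=o(L)$. We have $|c_0|\le2$, and Cauchy's estimate at radius $1/\sigma_*$ gives $|c_1|\le3e\sigma_*^2$. The entire function
$$J(w)=\frac{h_a(w^2)-c_0-c_1w^2}{(\sigma_*w)^2}\,e^{-w^2/L}$$
vanishes to order at least $d=2k-2$ at $0$. By (5), $|J(w)|\le Ce^{\sigma_*|y|}$ on the strip when $|w|\ge1/\sigma_*$.

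Put $w_0=d/\sigma_*$. Let $\Omega$ be the open strip with the real rays $|w|\ge w_0$ removed. On $\Omega$, the principal root $\zeta(w)=\sqrt{w_0^2-w^2}$ is analytic. It satisfies $|\zeta|\le w_0+|w|$ and
$$(\operatorname{Re}\zeta)^2=\tfrac12\big(|w_0^2-w^2|+w_0^2-\operatorname{Re}w^2\big)\ge y^2.$$
Hence
$$\Psi(w)=J(w)\Big(\frac{w_0+\zeta(w)}w\Big)^de^{-\sigma_*\zeta(w)}$$
is analytic and bounded on $\Omega$.

On the two rays $\zeta$ is imaginary, so both extra factors have modulus one. On $|y|=y_0$ we have $|\Psi|\le C(1+2w_0/y_0)^d=Ce^{o(d)}$, because $w_0/y_0=O(k/L)$. By the maximum principle for bounded analytic functions, $|\Psi|\le Ce^{o(d)}$ throughout $\Omega$. At $w=uw_0$ with $0<u<1$, this gives
$$|h_a(w^2)-c_0-c_1w^2|\le Cd^2e^{o(d)}\psi(u)^d,\qquad\psi(u)=\frac{u\,e^{\sqrt{1-u^2}}}{1+\sqrt{1-u^2}}.$$
The logarithmic derivative of $\psi$ is $\sqrt{1-u^2}/u>0$, and $\psi(1)=1$. So the bound tends to zero uniformly over $u\le1-\varepsilon$ and over $a$.

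Since $w_0^2\sim(1-\varepsilon)^2\,4L/\ell^2$, each $h_a$ is within $o(1)$ of an affine function on the interval $0\le tx/n\le(1-\varepsilon)^5\tau$. Thus $\liminf E_n\ge\mathcal E_\phi((1-\varepsilon)^5\tau)$. Apply Proposition A.3 and let $\varepsilon\to0$, using the continuity of $\mathcal E_\phi$.

**Upper bound in Theorem 3.2.** Here $t\asymp n\ell^2/L$, so $t\ge n/L^2$. Fix $\tau'>\tau$ and $\gamma>0$, and let $c_0+c_1x$ be the best affine approximation to $\phi$ on $[0,\tau']$. Smooth cutoffs give an admissible $F$ with $u_0^2=\tau'$ and
$$\sup_u|F(u)-\phi(u^2)|\le\mathcal E_\phi(\tau')+\gamma.$$
Theorem 4.1(a) applies for small $\varepsilon$. Let $\gamma\to0$ and $\tau'\to\tau$.

For a convex function, the best affine approximation error is half the largest gap to the chord. For $e^{-x}$, the gap $1-qx-e^{-x}$ peaks at $e^{-x}=q$, which gives the stated formula. ∎

**Lower bounds in Theorem 3.1.** Use (II). Put $x_*=(k/(e\sigma_*))^2$ and $f_a(u)=h_a(x_*u)$. In this variable the target is $\phi(s_nu)$, where $s_n=tx_*/n\asymp\tau_n$.

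Since $2k/\sigma_*\le y_0$, (5) gives $|f_a|\le3e^{2k}$ on $|u|\le4e^2$. The $j$th Taylor coefficient of $f_a$ is therefore at most $3\cdot4^{-j}$ in absolute value for $j\ge k$, and it is zero for $2\le j<k$. The first two coefficients are bounded because $|f_a|\le2$ on $[0,1]$. So the functions $f_a$ are bounded on $|u|\le2$, uniformly in $a$ and $n$.

Suppose $s_n\to\infty$. For each fixed $M$, the oscillation of $f_a$ on $[0,M/s_n]$ tends to zero uniformly. Letting $M\to\infty$ gives $\liminf E_n\ge\frac12\sup\phi$, which is $1/2$ or $1/(2e)$. The constant estimator attains this value.

Suppose instead that $s_n\to s\in(0,\infty)$ and $E_n\to0$ along a subsequence. By Vitali's theorem, near-minimizers $f_a$ converge to $\phi(su)$ locally uniformly on $|u|<2$. Since $\phi''(0)\ne0$, eventually $k=2$. Then (5) gives $|f_a(u)|\le3e^{\sqrt{|u|}}$ on discs that exhaust $\mathbb C$. By Vitali's theorem again, $\phi(su)$ obeys this bound everywhere, which fails as $u\to-\infty$.

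So $E_n\to0$ forces $\tau_n\to0$, and Proposition A.3 gives necessity.

**Upper bound in Theorem 3.1.** Let $\tau_n\to0$. For $t\ge n/L^2$, apply Theorem 4.1(b) with $F$ constant near $0$ and arbitrarily close to $\phi(u^2)$.

For $t<n/L^2$, let $\tilde p_i$ be the fraction of the other $n-1$ responses that share the label of response $i$. Given $Y_i=y$,
$$\mathbb E\big|\sqrt{\tilde p_i}-\sqrt{p_y}\big|\le\mathbb E|\tilde p_i-p_y|/\sqrt{p_y}\le(n-1)^{-1/2}.$$
Since $u\mapsto\phi(u^2)$ is Lipschitz, $\frac1n\sum_i\phi(t\tilde p_i)$ has error $O(\sqrt{t/n})$. Lemma A.1 supplies $\tilde p_i$ on clusters of size at least $K$. Replacing it by zero elsewhere costs $O(tK/n)=O(1/L)$. ∎

### A.4 Proof of Theorem 5.1

Take $t=B$, and let $n/B\to\infty$ so slowly that $\tau_n\to\infty$. This is possible because $\log(1/\eta)=o(\sqrt{\log B})$. With $\phi(x)=e^{-x}$ and choice (II), Appendix A.3 gives $\liminf E_n\ge1/2$. Proposition A.3 then provides priors with $\theta_p(B)\to1$ under $\Pi_+$ and $\theta_p(B)\to0$ under $\Pi_-$, in probability. Their verdicts on $n$ responses are at total variation distance $o(1)$.

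Let a prompt be *hard*, with $p\sim\Pi_+$, with probability $\sqrt\alpha$. Otherwise let it be *easy*, with $p\sim\Pi_-$. The true label $Y$ and the queries are independent draws from $p$.

(i) Let $T$ be the number of queries and $\beta$ the probability of including EE. By Markov's inequality, $\Pr(T>n)\to0$. The event that $T\le n$ and EE is omitted depends only on the verdicts among the first $n$ responses and on independent randomness. Hence EE is omitted on a hard prompt with probability $1-\beta+o(1)$.

For each fixed integer $M$, Markov's inequality and a union bound over $M$ blocks of $B$ queries give
$$\Pr(Y\text{ is sampled}\mid\text{hard})\le\frac1{M\sqrt\alpha}+M\,\mathbb E_{\Pi_+}[1-\theta_p(B)].$$
So this probability tends to zero. The miscoverage is then at least $\sqrt\alpha\,(1-\beta)-o(1)$. Since it is at most $\alpha$, we get $\beta\ge1-\sqrt\alpha-o(1)$.

(ii) By Theorem 3.1 with $n=t=B$, the better judge admits a uniformly consistent estimator of $\theta_p(B)$. Return every sampled label, and add EE when the estimate exceeds $1/2$. With probability $1-o(1)$, EE is added exactly when the prompt is hard. On an easy prompt, $Y$ is sampled with probability $1-o(1)$. ∎
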